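# Constant-Gain Filters Are Within $O(\sqrt n)$ of Minimax under Stage-Wise Wasserstein Ambiguity around Gaussian Noise, and the Exponent Is Sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a detectable time-invariant linear system with $n$ states and a known initial state. Its noise vectors are independent, and the law of each lies in a type-2 Wasserstein ball around a nondegenerate Gaussian. An adversary chooses all these laws, means included, to maximize the long-run average mean-square error. We show that a constant gain, read off from one semidefinite program (SDP), is within a factor $O(\min\{\sqrt n,\log(2+\chi)\})$ of the best causal estimator, linear or not. Here $\chi$ is a time constant computed from the same SDP. We also construct systems in which every affine filter, of any order and possibly time-varying, loses a factor that is both $\Omega(\sqrt{n/\log n})$ and $\Omega(\log\chi/\log\log\chi)$. Finally, for positive radii and a nonzero output matrix, we prove that the steady-state distributionally robust Kalman filter of Jang, Hakobyan and Yang is exactly minimax if and only if an explicit frequency-domain inequality holds. The inequality holds for small radii. When it fails, that filter can lose an unbounded factor even for $n=1$.

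## 1 Introduction

The Kalman filter (KF) is optimal among all causal estimators when the noise is Gaussian with known statistics. Distributionally robust state estimation seeks a comparable guarantee when the noise laws are only known to be near a nominal model [2], [3].

Jang, Hakobyan and Yang [1] place a Wasserstein ball around each process and measurement noise law, and obtain a steady-state distributionally robust Kalman filter (DRKF) from one SDP. Their optimality theorem concerns a one-stage game, in which the previous posterior is fixed and only the current noise is perturbed. They leave the multi-stage game aside. The two games differ in the role of the means. A mean shift does not help the adversary in one stage [1, Remark 2], but shifts at successive stages add coherently in the filter's memory.

Existing optimality results for affine rules avoid stage-wise uncertainty in the means of independent noises. They fix the means [4], [5], require cross second moments to vanish [6], or use one ball for the whole trajectory [7]. For uncertain means, Fiechtner and Blanchet [8] give a four-stage control problem in which affine policies are not exactly optimal. For a single static estimation problem, Juditsky and Nemirovski [9] bound the loss of linear estimators by a factor that depends logarithmically on the number of quadratic constraints. In filtering, that number grows with the horizon, and the estimates at different times use different information. These results do not determine how well a steady-state filter can compete with arbitrary causal estimators.

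We answer this question, up to a factor $\sqrt{\log n}$, for the long-run average mean-square error (MSE). Throughout, the system is detectable and time-invariant, the initial state is known, and the nominal laws are nondegenerate Gaussians. The contributions are as follows.

- **A near-minimax constant gain from one SDP.** Adding a cross-covariance block to the SDP of [1] gives a gain within a factor $O(\min\{\sqrt n,\log(2+\chi)\})$ of every causal estimator. It is within an absolute constant of every affine estimator (Theorem 1).
- **Sharpness.** For some systems, all affine filters lose a factor $\Omega(\sqrt{n/\log n})$ (Theorem 2). The worst-case cost of linearity is therefore $n^{1/2+o(1)}$, although the dynamics are linear and the nominal noise is Gaussian.
- **An exact optimality test.** For positive radii and a nonzero output matrix, the DRKF of [1] is minimax exactly when a weighted $H_\infty$ inequality holds (Theorem 3). Otherwise its loss can be unbounded.

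The SDP uses the bounded-power relaxation of mixed $H_2/H_\infty$ theory [10], [11], whose Wasserstein counterpart appears in [12]. The main work here is the lower bound for nonlinear estimators. It combines the van Trees inequality [13] with priors supported on bounded sequences, and with an analytic partition of unity in the spirit of Bourgain [14]. The state dimension enters through Pekarskii's inequality for rational functions [15]. Theorem 2 uses sparse frequency sets [16] to reproduce, in a dynamical system, the failure of linear estimators on $\ell_1$ balls [17].

Section 2 states the game and Section 3 defines the filters. Section 4 gives the results, and Section 5 works out the scalar case. Proofs are in the appendices.

## 2 Problem Setup

**Notation.** The Euclidean norm is $|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Unmarked integrals are over the unit circle $\mathbb T$ with normalized measure, and $|I|$ is the measure of an arc $I$. For a matrix function $Z$ on $\mathbb T$, let
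$$Z[i]=\int Z(\zeta)\zeta^{-i},\qquad \|Z\|_1=\int\|Z\|_*,\qquad \|Z\|_2^2=\int\|Z\|_F^2 .$$
The Poisson kernel at a point $|z|<1$ is $\mathcal P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$.

### 2.1 System and Ambiguity Sets

Consider
$$x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t,\qquad t\ge1,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. Write $\xi_t=(w_{t-1},v_t)$.

**Assumption 1.** The pair $(A,C)$ is detectable. The nominal noise laws are $\mathcal N(0,\hat\Sigma_w)$ and $\mathcal N(0,\hat\Sigma_v)$, with $\hat\Sigma_w,\hat\Sigma_v\succ0$.

Fix radii $\theta_w,\theta_v\ge0$. The ambiguity set $\mathbb D$ consists of the laws under which all $w_t$ and $v_t$ are independent and, for every $t$,
$$W_2\big(\mathrm{law}(w_t),\mathcal N(0,\hat\Sigma_w)\big)\le\theta_w,\qquad W_2\big(\mathrm{law}(v_t),\mathcal N(0,\hat\Sigma_v)\big)\le\theta_v .$$
Here $W_2$ is the type-2 Wasserstein distance. The stage laws may vary with time, be non-Gaussian, and have nonzero means. Set $\hat\Sigma=\operatorname{blkdiag}(\hat\Sigma_w,\hat\Sigma_v)$ and $\Theta=\operatorname{blkdiag}(\theta_wI_n,\theta_vI_{n_y})$.

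### 2.2 The Dynamic Estimation Game

A causal estimator $\psi$ is a sequence of measurable functions $\psi_t(y_1,\dots,y_t)$. Its risk is
$$J(\psi)=\limsup_{T\to\infty}\ \sup_{\mathbb P\in\mathbb D}\ \frac1T\sum_{t=1}^T\mathbb E_{\mathbb P}|x_t-\psi_t|^2 .$$
Let $V=\inf_\psi J(\psi)$. Let $V_{\rm aff}$ be the infimum over estimators for which each $\psi_t$ is affine.

## 3 Distributionally Robust Kalman Filters

For a gain $K$, let $\psi^K$ be the filter
$$\bar x_t=A\bar x_{t-1}+K(y_t-CA\bar x_{t-1}),\qquad\bar x_0=0 .$$
Define
$$\bar A=\begin{bmatrix}A\\0\end{bmatrix},\qquad \Xi=\begin{bmatrix}I&0\\C&I\end{bmatrix},\qquad B_K=[I,\,-K]\,\Xi,\qquad F_K=B_K\bar A=(I-KC)A .$$
The error $e_t=x_t-\bar x_t$ satisfies $e_t=B_K(\bar Ae_{t-1}+\xi_t)$.

### 3.1 The Steady-State DRKF

For $\Sigma=\operatorname{blkdiag}(\Sigma_w,\Sigma_v)\succ0$, let $P(\Sigma)$ be the steady-state posterior covariance of the KF. The stationary SDP of [1] computes
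$$V_0=\max\Big\{\operatorname{Tr}P(\Sigma):\ W_2\big(\mathcal N(0,\Sigma_j),\mathcal N(0,\hat\Sigma_j)\big)\le\theta_j,\ \ \Sigma_j\succeq\lambda_{\min}(\hat\Sigma_j)I,\ \ j\in\{w,v\}\Big\}.\tag{1}$$
The feasible set is convex and compact. Let $\Sigma^\star$ be a maximizer and $K_0$ its steady-state Kalman gain. The DRKF is $\psi^{K_0}$.

### 3.2 A Gain That Accounts for Bias

Write the noise as $g+d$, where $g$ is nominal and $d$ is the transport displacement. A persistent bias makes $d$ correlated with the previous error $e$. We therefore let the second-moment matrix of $(e,g,d)$ range over the convex set $\mathcal W$ of matrices
$$W=\begin{bmatrix}P&0&W_{ed}\\0&\hat\Sigma&W_{gd}\\W_{ed}^\top&W_{gd}^\top&\Delta\end{bmatrix}\succeq0,\qquad \operatorname{Tr}\Delta_{ww}\le\theta_w^2,\quad\operatorname{Tr}\Delta_{vv}\le\theta_v^2 .$$
With $\Pi(W)=[\bar A,I,I]\,W\,[\bar A,I,I]^\top$, consider the SDP
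$$V_1=\sup\big\{\operatorname{Tr}P:\ W\in\mathcal W,\quad \Xi\,\Pi(W)\,\Xi^\top\succeq\operatorname{blkdiag}(P,0)\big\}.\tag{2}$$

**Proposition 1.** *Under Assumption 1, $V_1$ is finite and the last constraint in (2) has a Lagrange multiplier $\Omega\succeq0$. Its leading $n\times n$ block $\Omega_{11}$ is invertible. For $K_1=-\Omega_{11}^{-1}\Omega_{12}$, the matrix $F_{K_1}$ is Schur stable and $J(\psi^{K_1})\le V_1$.*

The proof is in Appendix A. Offline, the method solves (2), whose matrix inequalities have size $O(n+n_y)$. Online, it costs the same as a steady-state KF.

## 4 Theoretical Analysis

### 4.1 Lower Bounds for Causal Estimators

No estimator can detect a change in the noise that moves the current state and leaves all measurements so far unchanged. We call a triple $(X,Z^g,Z^d)$ of complex matrix functions in $L^2(\mathbb T)$, each with $n$ columns, a *certificate* if
$$\hat\Sigma^{1/2}Z^g[i]+\Theta Z^d[i]=\begin{bmatrix}X[i]-AX[i-1]\\-CX[i]\end{bmatrix}\qquad\text{for all }i\le0.\tag{3}$$
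The coefficients with index $i$ describe changes at time $t+i$ in the state, the Gaussian noise and the bias. Multiplying a certificate by a scalar function $\varphi\in H^\infty$ gives another certificate, because $\varphi$ has no negative Fourier coefficients.

To measure concentration in a frequency band, define
$$N_z(Z)=\Big(\int\|Z\|_*^2/\mathcal P_z\Big)^{1/2},\qquad|z|<1 .$$

**Lemma 1.** *Under Assumption 1, there is an absolute constant $c$ such that every certificate satisfies*
$$V\ \ge\ 2\operatorname{Re}\operatorname{Tr}X[0]-\|Z^g\|_2^2-c\,\kappa\tag{4}$$
*for either of the following choices of $\kappa$:*

*(i) $\kappa=\big(\sum_kN_{z_k}(Z^k)^{2/3}\big)^3$, where $Z^d=\sum_kZ^k$ is a finite decomposition in $L^2$ and $|z_k|<1$;*

*(ii) $\kappa=R^2\big(\|Z^d\|_1^2+e^{-R^2/4}\|Z^d\|_2^2\big)$, where $R\ge2$.*

*Moreover, (iii) inequality (4) holds for $V_{\rm aff}$ with $\kappa=\|Z^d\|_1^2$.*

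The SDP supplies a rational certificate whose degree is bounded by the state dimension.

**Lemma 2.** *Under Assumption 1, there are matrix functions $T_e,T_d$ and a constant matrix $T_g$ with $\|T_g\|=1$ such that $(T_eT_e^*,\,T_gT_e^*,\,T_dT_e^*)$ is a certificate and*
$$0<V_1/2\le u:=\|T_e\|_2^2\le V_1,\qquad\|T_d\|_2^2\le2 .$$
*The entries of $T_e$ and $T_d$ are ratios of polynomials of degree at most $n$, with a common denominator that has no zero in the closed unit disc.*

Both lemmas are proved in Appendix B.

### 4.2 Near-Optimality

The bias in (2) is limited in average power, whereas the adversary is limited at every instant. Powers in different frequency bands add, but so can amplitudes, so the adversary may be unable to use all bands at once. The next lemma splits a certificate into bands while preserving (3). We will retain a random fraction $n^{-1/2}$ of them.

**Lemma 3.** *Let $f$ be rational of degree at most $n$, without poles in the closed unit disc. Suppose that $s=|f|^2$ satisfies $s\ge1$ on $\mathbb T$ and $\int s\le4$. Let $0\le\rho\le s$ and $\int\rho=1$. Then there are finitely many $\varphi_k\in H^\infty$ and points $|z_k|<1$ such that, with $p_k=N_{z_k}(\varphi_ks)$,*
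$$\operatorname{Re}\int\sum_k\varphi_k\,\rho\ge\frac12,\qquad\int\Big(\Big|\sum_k\varphi_k\Big|^2+\sum_k|\varphi_k|^2\Big)\rho\lesssim1,\qquad\sum_kp_k^2\lesssim1,\qquad\sum_kp_k^{2/3}\lesssim n^{1/3}.$$

Define
$$\chi=\|A\|^2\,V_1/\lambda_{\min}(\hat\Sigma_w).$$
When $\|A\|\approx1$, this is the number of steps over which the weakest nominal process noise accumulates to the error level $V_1$.

**Theorem 1 (Near-minimax constant gain).** *Under Assumption 1, for all $\theta_w,\theta_v\ge0$,*
$$V\ \le\ V_{\rm aff}\ \le\ J(\psi^{K_1})\ \le\ V_1\ \lesssim\ \min\big\{\sqrt n,\ \log(2+\chi)\big\}\,V .$$
*In addition, $V_1\lesssim V_{\rm aff}$.*

Lemma 3 and Theorem 1 are proved in Appendix C. The $\sqrt n$ bound does not depend on the radii, the output dimension, or any stability margin or condition number.

### 4.3 Sharpness

The loss in Theorem 1 cannot be avoided by using a more elaborate affine filter.

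**Theorem 2 (Cost of linearity).** *Let $q\ge2$ be even and let $\sigma_v,\theta_v>0$. There is a Schur-stable system satisfying Assumption 1, with scalar output, $\hat\Sigma_v=\sigma_v^2$, and some $\theta_w>0$, such that*
$$n=2\lceil q^2\log q\rceil,\qquad\log(2+\chi)\lesssim q\log q+\log(1+\sigma_v/\theta_v),\qquad V_{\rm aff}\gtrsim q\,V .$$
*In particular, $V_{\rm aff}/V\gtrsim\sqrt{n/\log n}$. For fixed $\sigma_v/\theta_v$ and large $q$, also $V_{\rm aff}/V\gtrsim\log\chi/\log\log\chi$.*

The proof is in Appendix D.1. The system is a bank of very lightly damped oscillators with a small process-noise radius. Theorem 1 shows that extreme time constants are unavoidable here, since a large gap $q$ forces $\chi\ge e^{\Omega(q)}$. The nonlinear estimator in the proof is explicit, but we do not claim that it is efficient.

**Remark 1.** The lower bounds in the proofs of Theorems 1 and 2 use only translates of the nominal laws. Both theorems therefore also hold for Gaussian noise plus an unknown bias bounded at each step by $\theta_w$ and $\theta_v$. This is the setting of combined stochastic and set-membership estimation [18].

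### 4.4 Exact Optimality

Suppose that $\theta_w,\theta_v>0$ and $C\ne0$. For the DRKF, put
$$G_i=F_{K_0}^iB_{K_0}\ \ (i\ge0),\qquad G(z)=\sum_{i\ge0}G_iz^i,\qquad M=\sum_{i\ge0}G_i^\top G_i .$$
The diagonal blocks $M_w,M_v$ of $M$ are nonzero, because $I-K_0C$ is invertible and $K_0\ne0$. Hence, for $j\in\{w,v\}$, there is a unique $\gamma_j>\lambda_{\max}(M_j)$ with
$$\operatorname{Tr}(D_j\hat\Sigma_jD_j)=\theta_j^2,\qquad D_j=M_j(\gamma_jI-M_j)^{-1}.\tag{5}$$
These are the multipliers of the squared Wasserstein constraints in (1). Let $\Gamma=\operatorname{blkdiag}(\gamma_wI_n,\gamma_vI_{n_y})$.

**Theorem 3 (Exact optimality of the DRKF).** *Suppose Assumption 1 holds, $\theta_w,\theta_v>0$ and $C\ne0$. Then $V\ge V_0$, and the following are equivalent:*

*(a) $V=V_0$;*

*(b) the DRKF is minimax among all causal estimators, that is, $J(\psi^{K_0})=V$;*

*(c) $G(\zeta)^*G(\zeta)\preceq\Gamma$ for all $\zeta\in\mathbb T$.*

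*For a fixed system and fixed nominal laws, these conditions hold for all sufficiently small positive radii.*

The proof is in Appendix D.2. Condition (c) says that, at every frequency, a unit of transport budget produces no more error as a bias than as extra covariance.

## 5 Example: Scalar Systems

Let $n=n_y=1$, $C\ne0$, $\hat\Sigma_j=\sigma_j^2$ and $F=F_{K_0}$. Then (5) gives $\gamma_j=M_j(\sigma_j+\theta_j)/\theta_j$, and condition (c) becomes
$$\frac{\theta_w}{\sigma_w+\theta_w}+\frac{\theta_v}{\sigma_v+\theta_v}\ \le\ \frac{1-|F|}{1+|F|}.$$
A DRKF with long memory is thus minimax only for small relative radii.

To see that the loss can be unbounded, take $A=1-\delta$, $C=1$, $\sigma_w=\delta$, $\theta_w=\delta^2$ and $\sigma_v=\theta_v=1$, with $\delta\to0$. The zero estimator gives $V\le(\sqrt\delta+\delta)^2\to0$. The least-favorable variances in (1) are $\delta^2(1+\delta)^2$ and $4$, so the Riccati equation gives $K_0/\delta\to\sqrt5/2-1$. A constant measurement bias equal to $1$ then yields
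$$J(\psi^{K_0})\ge\Big(\frac{K_0}{1-F}\Big)^2\longrightarrow\Big(1-\frac2{\sqrt5}\Big)^2>0 .$$
Hence $J(\psi^{K_0})/V\to\infty$, whereas $J(\psi^{K_1})/V$ stays bounded by Theorem 1.

## 6 Conclusions

For the average-MSE game with stage-wise Wasserstein balls around Gaussian noise, one SDP gives a constant gain within $O(\sqrt n)$ of the best causal estimator. No affine filter can improve the exponent. A frequency-domain test decides when the DRKF of [1] is exactly minimax. The remaining factors $\sqrt{\log n}$ and $\log\log\chi$, and the exact value of the game when the test fails, are left open.

## Appendix A: Proof of Proposition 1

Choose $K$ with $F_K$ Schur stable. Multiplying the constraint in (2) by $[I,-K]$ and its transpose gives
$$P\preceq B_K\Pi B_K^\top\preceq(1+\varepsilon)F_KPF_K^\top+c_\varepsilon I,$$
where $c_\varepsilon$ does not depend on $W$. For small $\varepsilon$ this bounds $P$, so $V_1<\infty$.

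The constraint is strict at $W=\operatorname{blkdiag}(0,\hat\Sigma,0)$. By Slater's theorem there is $\Omega\succeq0$ such that
$$\operatorname{Tr}P+\langle\Omega,\ \Xi\Pi\Xi^\top-\operatorname{blkdiag}(P,0)\rangle\le V_1\qquad\text{on }\mathcal W .$$
Put $S=\Omega_{11}$. Since $\Omega\succeq0$, there is $K$ with $SK=-\Omega_{12}$, and then $\Omega\succeq[I,-K]^\top S[I,-K]$. Therefore
$$\operatorname{Tr}P+\operatorname{Tr}(SB_K\Pi B_K^\top)-\operatorname{Tr}(SP)\le V_1\qquad\text{on }\mathcal W.\tag{6}$$
Taking $W=\operatorname{blkdiag}(P,\hat\Sigma,0)$ with $P$ arbitrarily large gives $S\succeq I+F_K^\top SF_K$. Thus $S$ is invertible, $K=K_1$, and $F_K$ is Schur stable.

Given $\mathbb P\in\mathbb D$, couple each noise vector optimally with its nominal law, independently across vectors. Then $\xi_t=g_t+d_t$ with $g_t$ independent of $e_{t-1}$, so the second-moment matrix of $(e_{t-1},g_t,d_t)$ lies in $\mathcal W$. Inequality (6) reads
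$$\mathbb E|e_{t-1}|^2+\mathbb E\,e_t^\top Se_t-\mathbb E\,e_{t-1}^\top Se_{t-1}\le V_1 .$$
Summing gives $\sum_{t\le T}\mathbb E|e_t|^2\le(T+1)V_1$. ∎

## Appendix B: Proofs for the Lower Bounds

### B.1 Two Tools

Let a random vector $\omega$ have a $C^2$ density $\pi$ with Gaussian decay and finite Fisher information $\mathcal J=\mathbb E[\nabla\log\pi\,\nabla\log\pi^\top]$. Let $x=\mathcal X\omega$ and $y=\mathcal Y\omega$ be linear in $\omega$, and let $D$ be a matrix with $n$ columns and $\mathcal YD=0$. Every estimator satisfies the van Trees bound
$$\mathbb E|x-\psi(y)|^2\ge2\operatorname{Tr}(\mathcal XD)-\operatorname{Tr}(D^\top\mathcal JD).\tag{7}$$
Indeed, assume the left side is finite. Since $\psi(y)$ is constant along each column of $D$, integration by parts gives $\mathbb E[(x-\psi)^\top D^\top\nabla\log\pi]=-\operatorname{Tr}(\mathcal XD)$. Now expand $\mathbb E|x-\psi+D^\top\nabla\log\pi|^2\ge0$. We call $\operatorname{Tr}(D^\top\mathcal JD)$ the *cost* of the shift $D$. Costs add over independent components of $\omega$.

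The second tool confines a Gaussian vector at a controlled cost.

**Lemma 4.** *Let $\eta$ be standard Gaussian, let $R\ge2$, and let $\Lambda_1,\dots,\Lambda_m$ be linear maps with $\mathbb E|\Lambda_i\eta|^2\le1$. There is a density as above, supported on $\{\max_i|\Lambda_i\omega|\le R+1\}$, with*
$$\mathcal J\preceq I+c\,e^{-R^2/4}\sum_i\Lambda_i^\top\Lambda_i$$
*for an absolute constant $c$.*

*Proof.* The function $b(a)=\big(1-(|a|-R)_+^3\big)_+^3$ is even, log-concave and $C^2$. It equals $1$ for $|a|\le R$ and vanishes for $|a|\ge R+1$. Differentiation gives
$$-b\,\nabla^2\log b\preceq45\,\mathbf 1_{\{|a|>R\}}I\qquad\text{on }\{b>0\}.$$
Take $\pi(\omega)\propto e^{-|\omega|^2/2}\prod_ib(\Lambda_i\omega)$, and let $\pi_i$ be the probability law obtained by omitting factor $i$.

Hargé's inequality [19] states that $\mathbb E[g(\eta)h(\eta)]\le\mathbb Eg(\eta)\,\mathbb Eh(\eta)$ when $g$ is convex and $h$ is even and log-concave. It gives
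$$\mathbb E_{\pi_i}e^{|\Lambda_i\omega|^2/4}\le\mathbb Ee^{|\Lambda_i\eta|^2/4}\le\sqrt2 .$$
Hence $q_i:=\pi_i(|\Lambda_i\omega|>R)\le\sqrt2e^{-R^2/4}<0.53$, and $\mathbb E_{\pi_i}b(\Lambda_i\omega)\ge1-q_i$. Since $\int\nabla^2\pi\,d\omega=0$,
$$\mathcal J=-\mathbb E_\pi\nabla^2\log\pi\preceq I+\sum_i\frac{45q_i}{1-q_i}\Lambda_i^\top\Lambda_i .\qquad∎$$

### B.2 Proof of Lemma 1

**Reduction to finite sequences.** Let $Z$ stand for a piece $Z^k$ in case (i), and for $Z^d$ otherwise. Polar decomposition gives $Z=HY$ with $\|H\|_F^2=\|Y\|_F^2=\|Z\|_*$ pointwise. Fix $p>N_z(Z)$ in case (i), where $z=z_k$, and $p>\|Z\|_1$ otherwise.

Approximate $H,Y$ in $L^4$, and $X$ in $L^2$, by trigonometric polynomials. Then redefine $Z^g[i]$ by (3) for $i\le0$, and as zero for $i>0$. This increases $\|Z^g\|_2$ by an arbitrarily small amount. We may therefore assume that all coefficient sequences have finite support, and that
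$$\|H\|_2^2,\ \|Y\|_2^2\le p,\qquad\text{and in case (i)}\qquad\int\frac{\|H\|_F^4}{\mathcal P_z},\ \int\frac{\|Y\|_F^4}{\mathcal P_z}\le p^2.\tag{8}$$
At the end we let the approximation errors vanish and let $p$ decrease to its lower limit.

**The prior.** Fix $T$. Let
$$\xi_s=\hat\Sigma^{1/2}g_s+\Theta\operatorname{Re}m_s,\qquad1\le s\le T,$$
where $g$ is standard white Gaussian noise and $m$ is an independent complex process with $|m_s|\le1$. Given $m$, the noise law is admissible. The Bayes risk is thus a lower bound on the worst-case risk.

Suppose that, for each $t$, we can shift $m_{t+i}$ by $Z^d[i]$ for all $i$ at cost $\lesssim\kappa$. Shift $g_{t+i}$ by $\operatorname{Re}Z^g[i]$ as well, at cost at most $\|Z^g\|_2^2$. Once $t$ exceeds the length of the supports, (3) shows that $y_1,\dots,y_t$ are unchanged and $x_t$ moves by $\operatorname{Re}X[0]$. Applying (7), averaging over $t$, and letting $T\to\infty$ proves (4).

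To construct $m$, let $\eta$ be complex white noise with independent standard real and imaginary parts, on a sufficiently long finite interval. Put $\mu=(2p)^{-1/2}H*\eta$, where $*$ denotes convolution with the Fourier coefficients. Then $\mathbb E|\mu_s|^2\le1$. Shifting $\eta_{t+i}$ by $\sqrt{2p}\,Y[i]$ shifts $\mu_{t+i}$ by $Z[i]$, and this shift of $\eta$ has squared norm at most $2p^2$.

**Case (iii).** Take $m=\mu$, for which the cost is at most $2p^2$. This process is unbounded, but the risk of an affine estimator depends only on the first two moments. The spectral density $HH^*/p$ has total trace at most $1$. Diagonalizing it shows that $\mu$ has the same first two moments as a random sinusoid $a\zeta^{-s}$ with $|a|\le1$ and uniform phase. That sinusoid is an admissible choice of $m$.

**Case (ii).** Replace the law of $\eta$ using Lemma 4 with the maps $\eta\mapsto\mu_s$, $1\le s\le T$. Take $m=\mu/(R+1)$. The cost is at most $(R+1)^2\big(2p^2+ce^{-R^2/4}\|Z\|_2^2\big)$.

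**Case (i).** Consider one piece. Modulating all sequences by a complex exponential, we may assume $z=r\in[0,1)$. Put $\delta=1-r$, and choose $\ell$ with $2^\ell\le1/\delta<2^{\ell+1}$. By (8) and Cauchy–Schwarz,
$$\mathbb E|\mu_{s+h}-\mu_s|^2\le\Big(\int|\zeta^h-1|^4\mathcal P_r\Big)^{1/2}\le\big(8(1-r^h)\big)^{1/2}\le(8h\delta)^{1/2}.$$
Apply Lemma 4 with $R=2$ to the following maps, for $0\le s\le T$:
$$\mu_s\quad(s\in2^\ell\mathbb Z),\qquad\qquad(8h\delta)^{-1/4}(\mu_{s+h}-\mu_s)\quad(h=2^j,\ 0\le j<\ell,\ s\in h\mathbb Z).$$
Every time $s$ is reached from a multiple of $2^\ell$ by at most one increment of each length. Under the new law, therefore,
$$|\mu_s|\le3+3\sum_h(8h\delta)^{1/4}\le c_0$$
for an absolute constant $c_0$.

Put $E_0=\sum_i\|Z[i]\|_F^2$ and $E_1=\sum_i\|Z[i+1]-Z[i]\|_F^2$. Cauchy–Schwarz on consecutive blocks gives, for every $t$,
$$\sum_{s\in h\mathbb Z}\|Z[s+h-t]-Z[s-t]\|_F^2\le hE_1,\qquad\sum_{s\in2^\ell\mathbb Z}\|Z[s-t]\|_F^2\lesssim\delta E_0+E_1/\delta .$$
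Also $\sum_hh(8h\delta)^{-1/2}\lesssim1/\delta$. The cost of the shift is thus at most a constant times
$$p^2+\delta E_0+E_1/\delta=p^2+\int\|Z\|_F^2\Big(\delta+\frac{|\zeta-1|^2}\delta\Big)\lesssim p^2+\int\frac{\|Z\|_F^2}{\mathcal P_r}\le2p^2 .$$

Construct independent processes $\mu^k$ in this way for all pieces, with parameters $p_k$. Set
$$m=\sum_ka_k\mu^k/c_0,\qquad a_k=p_k^{2/3}\Big/\sum_lp_l^{2/3}.$$
Then $|m_s|\le1$. Shifting the $k$-th summand by $Z^k$, for every $k$, has total cost $\lesssim\sum_kp_k^2/a_k^2=\big(\sum_kp_k^{2/3}\big)^3$. ∎

### B.3 Proof of Lemma 2

For small $\varepsilon>0$, the point $\operatorname{blkdiag}(\varepsilon I,\hat\Sigma,0)$ satisfies the last constraint of (2) strictly. Mixing it with a nearly optimal point gives $W\in\mathcal W$ for which that constraint is strict, $P\succ0$, and $u=\operatorname{Tr}P\ge V_1/2$.

Let $(e,g,d)\sim\mathcal N(0,W)$, and write $\Xi(\bar Ae+g+d)=(a,\nu)$. The residual $\tilde a=a-\mathbb E[a\mid\nu]$ has covariance $P_+\succ P$, by a Schur complement. Define
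$$e'=PP_+^{-1}\tilde a+\eta',\qquad\eta'\sim\mathcal N(0,\,P-PP_+^{-1}P)\ \text{ independent}.$$
Then $\operatorname{cov}(e')=P$, $\mathbb E[ae'^\top]=P$ and $\mathbb E[\nu e'^\top]=0$. Multiplying by $\Xi^{-1}$ gives
$$\mathbb E\big[(\bar Ae+g+d)\,e'^\top\big]=\begin{bmatrix}I\\-C\end{bmatrix}P.\tag{9}$$
Write $\mathbb E[e'\mid e]=\Phi e$. Since $P-\Phi P\Phi^\top\succeq\operatorname{cov}(\eta')\succ0$, the matrix $\Phi$ is Schur stable.

Iterating the Gaussian kernel $e\mapsto(g,d,e')$ gives a stationary process in which $(e_{t-1},g_t,d_t,e_t)$ has the law of $(e,g,d,e')$. Its state is $e_t\in\mathbb R^n$. Let $T_e,T_g,T_d$ be the transfer functions from the standard driving noise to $e_t$, $\hat\Sigma^{-1/2}g_t$ and $\Theta^\dagger d_t$, with $z$ as the unit delay. A block of $d_t$ with zero radius vanishes, so $d_t=\Theta\Theta^\dagger d_t$.

These functions have the common denominator $\det(I-z\Phi)$ and the stated degrees and norms. The function $T_g$ is constant because $g_t$ is independent of the past.

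The Fourier coefficients of the proposed certificate are
$$X[i]=\mathbb E[e_{t+i}e_t^\top],\qquad\hat\Sigma^{1/2}Z^g[i]+\Theta Z^d[i]=\mathbb E[(g_{t+i}+d_{t+i})e_t^\top].$$
For $i\le0$, the conditional mean of $e_t$ given the process up to time $t+i$ is $\Phi^{-i}e_{t+i}$. Multiplying (9) on the right by $(\Phi^\top)^{-i}$ therefore gives (3). ∎

## Appendix C: Proofs for Near-Optimality

### C.1 Proof of Lemma 3

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For an analytic function $F$, let $\mathcal NF$ and $\mathcal SF$ be its nontangential maximal function and Lusin area function, with a sufficiently wide fixed aperture. We use three published facts.

- The classical estimates $\|\mathcal NF\|_{L^p}\le c_p\|F\|_{H^p}$, for $p>0$, and $\|\mathcal SF\|_{L^1}\lesssim\|F\|_{H^1}$ [20].
- The boundedness of $\mathcal M$ on $L^3(\ell^6)$, due to Fefferman and Stein [21].
- Pekarskii's inequality [15]: a rational function $f$ of degree at most $n$ without poles in the closed disc satisfies $\|f'\|_{H^{2/3}}\lesssim n\|f\|_{H^2}$.

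By Hölder's inequality, the last fact implies
$$\int|ff'|^{1/2}\lesssim\sqrt n\,\|f\|_2.\tag{10}$$
Let $\varepsilon\in(0,1)$ be an absolute constant to be fixed in Step 3. Until then, dependence on $\varepsilon$ is shown explicitly.

**Step 1: a rational majorant with positive real part.** Let $\dot s$ be the angular derivative of $s$, and let $E=\{|\dot s|>\varepsilon^{-4}ns^2\}$. By (10),
$$\int_Es\le\varepsilon^2n^{-1/2}\int|\dot s|^{1/2}\lesssim\varepsilon^2 .$$
The boundary of $E$ consists of zeros of a nonzero trigonometric polynomial of degree $O(n)$. Off $E$, the total variation of $\log s$ is $O(\varepsilon^{-4}n)$. Hence, up to finitely many points, $\mathbb T\setminus E$ splits into $O(\varepsilon^{-4}n)$ arcs $I$ on which $\max s\le2\min s$.

For an arc $I$ with midpoint $\zeta_I$, put $z_I=(1-|I|)\zeta_I$. With $a_I=\max_I\sqrt s$, define
$$U_1(z)=18\sum_Ia_I|I|\,\frac{1+\bar z_Iz}{1-\bar z_Iz}.$$
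On $\mathbb T$ we have $\operatorname{Re}U_1=18\sum_Ia_I|I|\mathcal P_{z_I}\ge0$. Since $|I|\mathcal P_{z_I}\ge1/18$ on $I$, we have $\operatorname{Re}U_1\ge\sqrt s$ almost everywhere off $E$. For $g\ge0$,
$$\int g\operatorname{Re}U_1\lesssim\sum_Ia_I\int_I\mathcal Mg\lesssim\|g\|_2,$$
because $\sum_Ia_I^2|I|\le8$. As $U_1(0)$ is real, it follows that $\|U_1\|_2\lesssim1$.

Put $F=U_1^2$ and $F^\sharp=3F+zF'$. Applying (10) to $U_1$ gives
$$\|F\|_{H^1}\lesssim1,\qquad\int|F^\sharp|^{1/2}\lesssim\varepsilon^{-2}\sqrt n.\tag{11}$$

**Step 2: decomposition into bands.** The identity
$$F(\zeta)=\frac1\pi\iint_{|z|<1}F^\sharp(z)\,\frac{(1-|z|^2)^2}{(1-\bar z\zeta)^3}\,dA(z)$$
follows by checking monomials. For each dyadic arc $Q$, including $\mathbb T$, let $F_Q$ be the contribution of the box
$$\hat Q=\{r\zeta:\ \zeta\in Q,\ |Q|/2<1-r\le|Q|\}.$$
Then $F_Q\in H^\infty$. Since $F^\sharp$ is bounded, $\sum_QF_Q$ converges uniformly to $F$ when summed by generations.

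Put $h_Q^2=\iint_{\hat Q}|F^\sharp|^2dA$ and $b_Q(\zeta)=|Q|/|\zeta-z_Q|$. Cauchy–Schwarz gives $|F_Q|\lesssim h_Qb_Q^3$. Since $\mathcal P_{z_Q}\ge b_Q^2/|Q|$,
$$N_{z_Q}(F_Q)\lesssim h_Q|Q|.\tag{12}$$

The boxes above a point lie in its nontangential cone, so $(\sum_Qh_Q^2\mathbf 1_Q)^{1/2}\lesssim\mathcal NF+\mathcal SF$. By Minkowski's inequality and (11),
$$\Big(\sum_Q(h_Q|Q|)^2\Big)^{1/2}\le\int\Big(\sum_Qh_Q^2\mathbf 1_Q\Big)^{1/2}\lesssim1.\tag{13}$$
Also $b_Q\lesssim\mathcal M\mathbf 1_Q$. The Fefferman–Stein inequality, applied to the functions $h_Q^{1/3}\mathbf 1_Q$, therefore gives
$$\int\Psi\lesssim1,\qquad\text{where }\Psi=|F|+\Big(\sum_Q|F_Q|^2\Big)^{1/2}.\tag{14}$$

For $\zeta\in Q$, Cauchy's estimate gives $h_Q\lesssim\min\{\mathcal NF(\zeta),\,|Q|\,\mathcal NF^\sharp(\zeta)\}$. Summing two geometric series over the dyadic lengths $\delta$, and then using Hölder's inequality and (11), yields
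$$\begin{aligned}\sum_Q(h_Q|Q|)^{2/3}&\lesssim\int\sum_\delta\min\big\{\delta^{-1/3}(\mathcal NF)^{2/3},\ \delta^{1/3}(\mathcal NF^\sharp)^{2/3}\big\}\lesssim\int(\mathcal NF\cdot\mathcal NF^\sharp)^{1/3}\\&\le\Big(\int\mathcal NF\Big)^{1/3}\Big(\int(\mathcal NF^\sharp)^{1/2}\Big)^{2/3}\lesssim\varepsilon^{-4/3}n^{1/3}.\end{aligned}\tag{15}$$

**Step 3: normalization.** Let $U_2\in H^2$ have real part $\sqrt s\,\mathbf 1_E+\varepsilon\sqrt\Psi$ on $\mathbb T$, with $U_2(0)$ real. Then $\|U_2\|_2\lesssim\varepsilon$. The function $U=U_1+U_2$ satisfies
$$\operatorname{Re}U\ge\max\{\sqrt s,\ \varepsilon\sqrt\Psi\}\ge1\qquad\text{a.e. on }\mathbb T,$$
so $1/U\in H^\infty$. Define $\varphi_Q=F_Q/U^2$. Because $\rho\le|U|^2$,
$$\Big|\int\Big(1-\frac F{U^2}\Big)\rho\Big|\le\int|U_2|\,|2U_1+U_2|\lesssim\varepsilon .$$
Fix $\varepsilon$ so that the left side is at most $1/4$. Keep finitely many $Q$, enough that $\sum F_Q$ is uniformly within $1/4$ of $F$. This proves the first claim.

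The second claim follows from (14), since
$$\int\Psi^2\rho/|U|^4\le\int\Psi^2/|U|^2\le\varepsilon^{-2}\int\Psi .$$
Finally, $|\varphi_Q|s\le|F_Q|$, so (12), (13) and (15) give the last two claims. ∎

### C.2 Proof of Theorem 1

Proposition 1 gives the first three inequalities. Let $(X,Z^g,Z^d)$ be the certificate of Lemma 2. It satisfies
$$\operatorname{Tr}X[0]=\|X\|_1=u,\qquad\|Z^g\|_2^2\le u,\qquad\|Z^d\|_1\le\sqrt{2u}.$$
In each argument below we multiply a certificate by a sufficiently small absolute constant $\tau>0$.

**Affine estimators.** Lemma 1(iii) gives $V_{\rm aff}\ge2\tau u-O(\tau^2u)\gtrsim u$.

**The bound $\sqrt n$.** Put $\rho=\|T_e\|_F^2/u$ and $s=1+\rho+\|T_d\|_F^2$. By the Fejér–Riesz theorem, $s=|f|^2$ with $f$ as in Lemma 3. Retain each $\varphi_k$ from that lemma independently with probability $\alpha=n^{-1/2}$. Let $\mathcal K$ be the retained set and $\varphi=\sum_{k\in\mathcal K}\varphi_k$.

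Pointwise, $\|Z^g\|_F^2\le u\rho$ and $\|Z^d\|_*\le\sqrt u\,s$. Apply Lemma 1(i) to $\tau\varphi\cdot(X,Z^g,Z^d)$, with pieces $\tau\varphi_kZ^d$:
$$\frac Vu\ \ge\ 2\tau\operatorname{Re}\int\varphi\rho-\tau^2\int|\varphi|^2\rho-c\tau^2\Big(\sum_{k\in\mathcal K}p_k^{2/3}\Big)^3 .$$
Now take expectations over $\mathcal K$. The first term has expectation at least $\tau\alpha$. The second integral has expectation at most
$$\alpha^2\int\Big|\sum_k\varphi_k\Big|^2\rho+\alpha\int\sum_k|\varphi_k|^2\rho\lesssim\alpha .$$
Cauchy–Schwarz gives $\sum p_k^{4/3}\le(\sum p_k^2)^{1/2}(\sum p_k^{2/3})^{1/2}\lesssim n^{1/6}$. The cube therefore has expectation at most
$$\alpha^3\Big(\sum p_k^{2/3}\Big)^3+3\alpha^2\sum p_k^{4/3}\sum p_k^{2/3}+\alpha\sum p_k^2\lesssim\alpha^3n+\alpha^2\sqrt n+\alpha=3\alpha .$$
Thus $V/u\ge\tau\alpha-O(\tau^2\alpha)\gtrsim n^{-1/2}$.

**The logarithmic bound.** Let $\delta=1/(2+\chi)$ and $r=1-\delta$. Multiply the $i$-th coefficients of $X,Z^g,Z^d$ by $r^{|i|}$. This is convolution with a Poisson kernel, so it preserves $X[0]$ and does not increase the norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

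To restore (3), add $\delta r^{|i|}\hat\Sigma_w^{-1/2}AX[i-1]$ to the upper block of the new $Z^g[i]$ for each $i\le0$, where $X$ is the original function. Since $\|X[i]\|_F\le u$ and $1-r^2\ge\delta$, this correction has squared norm at most $\delta\chi u\le u$.

Since $\|Z^d[i]\|_F^2\le2u$, the new $Z^d$ satisfies $\|Z^d\|_2^2\le4u/\delta$. Lemma 1(ii), with $R^2=4+4\log(1/\delta)$ and the scaling $\tau/R^2$, gives $V\gtrsim u/R^2$. ∎

## Appendix D: Proofs for Sharpness and Exact Optimality

### D.1 Proof of Theorem 2

**The system.** Write $\theta=\theta_v$, $N=\lceil q^2\log q\rceil$ and $D=(2N+1)^q$. Let $L$ be the smallest prime with $L\ge D^2(1+\sigma_v/\theta)^2$. Choose integers $k_1,\dots,k_N$ such that
$$\sum_la_lk_l\not\equiv0\pmod L\qquad\text{whenever }a\in\mathbb Z^N,\ \ 0<\sum_l|a_l|\le q.\tag{16}$$
They can be chosen successively, because each step excludes at most $qD<L$ residues.

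Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Put $\omega_l=2\pi k_l/L$, $O=\operatorname{diag}(e^{\mathrm i\omega_l})$, $\delta=1/(NL^2)$, $r=1-\delta$ and $\sigma^2=\theta^2/(8N)$. Define
$$A=rO,\qquad Cx=\sum_l\operatorname{Re}x_l,\qquad\hat\Sigma_w=\sigma^2(1-r^2)I_{2N},\qquad\theta_w=\delta\sigma .$$

**Affine estimators have risk at least $\theta^2/8$.** Choose an index $l$ uniformly at random. Let $\beta_0$ be uniform on $\mathbb T$. At each step, let $\beta_t$ keep its value with probability $r$, and otherwise resample it. Let $b_t\in\mathbb C^N$ have $l$-th coordinate $(\theta/2)\beta_te^{\mathrm i\omega_lt}$ and all other coordinates zero.

As a real process, $b$ is centered and $\mathbb E[b_tb_s^\top]=\sigma^2A^{t-s}$ for $t\ge s$. Therefore $\tilde b_t=b_t-A^tb_0$ has the same covariance function as the nominal state process. Also $|C\tilde b_t|\le\theta$.

Use nominal noise together with the independent measurement bias $C\tilde b_t$. This is a mixture of laws in $\mathbb D$. The measurements are linear in $x+\tilde b$ and the nominal measurement noise, and $x-\tilde b$ is uncorrelated with both. Writing $x_t=\frac12(x_t-\tilde b_t)+\frac12(x_t+\tilde b_t)$, we see that every affine estimator has MSE at least
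$$\tfrac14\mathbb E|x_t-\tilde b_t|^2\longrightarrow\theta^2/8 .$$

**A seminorm.** Let $\langle\cdot\rangle$ denote the average over $j\in\mathbb Z_L$. Let $\mathcal R$ be the space of real functions on $\mathbb Z_L$ with Fourier support in $\{\sum_la_lk_l:\sum_l|a_l|\le q\}$. This set has at most $D$ elements. Define
$$\|Y\|_{\mathcal R}=\max\{\langle RY\rangle:\ R\in\mathcal R,\ \langle|R|\rangle\le1\},\qquad p_x(j)=\sum_l\operatorname{Re}(x_le^{-\mathrm i\omega_lj}).$$
The seminorm is at most $\max_j|Y(j)|$. It is also at most the sum of the moduli of the Fourier coefficients of $Y$ on the above set. We claim that
$$|x|^2\le q\|x\|_\infty^2+\frac{30}q\|p_x\|_{\mathcal R}^2\qquad(x\in\mathbb C^N).\tag{17}$$

The argument is a standard grouping estimate for random series. Testing with a multiple of $p_x^{q-1}\in\mathcal R$ gives $\|p_x\|_{\mathcal R}\ge\langle p_x^q\rangle^{1/q}$. By (16), $\langle p_x^q\rangle=\mathbb ES^q$, where $S=\sum_l|x_l|\cos\phi_l$ with independent uniform phases.

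We may assume $\|x\|_\infty^2<|x|^2/q$. Greedy grouping then partitions the indices into $q/2$ groups, each with $\sum|x_l|^2\ge|x|^2/q$. Let $S_i$ be the part of $S$ belonging to group $i$. Every term in the multinomial expansion of $\mathbb E(\sum_iS_i)^q$ is nonnegative, so
$$\mathbb ES^q\ge\frac{q!}{2^{q/2}}\prod_i\mathbb ES_i^2\ge\Big(\frac{q|x|^2}{4e^2}\Big)^{q/2}.$$
This proves (17).

**A nonlinear estimator with risk $O(\theta^2/q)$.** For $t<L$, output zero. For $t\ge L$, let $Y(j)=y_{t-j}$ for $0\le j<L$, and let $\psi_t$ be the minimum-norm minimizer of
$$\mathcal E(x)=\|Y-p_x\|_{\mathcal R}+q\|x\|_\infty .$$
The triangle inequality gives $\|p_{\psi_t-x_t}\|_{\mathcal R}+q\|\psi_t-x_t\|_\infty\le2\mathcal E(x_t)$. By (17),
$$|\psi_t-x_t|^2\le120\,\mathcal E(x_t)^2/q .$$
It remains to show that $\mathcal E(x_t)$ has root-mean-square (RMS) size $O(\theta)$, uniformly over $\mathbb D$. There are four contributions.

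1. *The penalty.* Under optimal couplings, $x_t$ differs from the nominal Gaussian state by at most $\theta_w/\delta=\sigma$ in RMS. Hence $q\|x_t\|_\infty$ has RMS size $\lesssim q\sigma\sqrt{\log(2N)}\lesssim\theta$. Also $x_t$ has RMS size at most $\theta$.
2. *The bias.* The sequence $\mathbb Ev_{t-j}$ has seminorm at most $\theta$.
3. *The centered measurement noise.* Its terms are independent, with standard deviation at most $\sigma_v+\theta$. Its seminorm therefore has RMS size at most $D(\sigma_v+\theta)/\sqrt L\le\theta$.
4. *The drift.* Each vector $x_{s+1}-Ox_s=w_s-\delta Ox_s$ has RMS size $\lesssim\theta\sqrt\delta$. Thus $\max_j|Cx_{t-j}-p_{x_t}(j)|$ has RMS size $\lesssim\sqrt N\,L\,\theta\sqrt\delta=\theta$.

Consequently $V\lesssim\theta^2/q\lesssim V_{\rm aff}/q$.

**The time constant.** The zero estimator gives $V_{\rm aff}\le\theta^2$, so $V_1\lesssim\theta^2$ by Theorem 1. Hence $\chi\lesssim N^2L^2$, and Bertrand's postulate gives the stated bound on $\log(2+\chi)$. Theorem 1 also shows that $\chi\to\infty$ as $q\to\infty$, which gives the last assertion. ∎

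### D.2 Proof of Theorem 3

Write $F=F_{K_0}$ and $P=P(\Sigma^\star)$, and set $G_i=0$ for $i<0$. Let $e_t=\sum_{s=1}^tG_{t-s}\xi_s$ be the DRKF error.

**Step 1: the one-stage inequality.** The function $\operatorname{Tr}P(\Sigma)$ is differentiable. It is at most $\operatorname{Tr}(M\Sigma)$, with equality at $\Sigma^\star$. Thus $\Sigma^\star$ also maximizes $\operatorname{Tr}(M\Sigma)$ over the feasible set of (1).

The strictly concave function $d\mapsto(g+d)^\top M_j(g+d)-\gamma_j|d|^2$ is maximized at $d=D_jg$. Apply this to an optimal coupling with $g\sim\mathcal N(0,\hat\Sigma_j)$. By (5), the unique maximizer of $\operatorname{Tr}(M_j\Sigma_j)$ over the ball is $(I+D_j)\hat\Sigma_j(I+D_j)$. This matrix satisfies the eigenvalue constraint in (1), so it equals $\Sigma_j^\star$.

A mean $m$ contributes exactly $|m|^2$ to the squared Wasserstein distance. Hence every law in ball $j$, with mean $m$ and covariance $\Sigma_j$, satisfies
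$$\operatorname{Tr}(M_j\Sigma_j)+\gamma_j|m|^2\le\operatorname{Tr}(M_j\Sigma_j^\star).\tag{18}$$
Let $m_s,\Sigma_s$ be the mean and covariance of $\xi_s$. If (c) holds, independence, Parseval's identity and (18) give
$$\sum_{t\le T}\mathbb E|e_t|^2\le\sum_{s\le T}\big(\operatorname{Tr}(M\Sigma_s)+m_s^\top\Gamma m_s\big)\le TV_0.\tag{19}$$

**Step 2: a lower bound for block priors.** Suppose the noise consists of i.i.d. blocks of length $\ell$. Let each block be a finite mixture of admissible nondegenerate Gaussian laws, with Fisher information $\mathcal J$.

The Kalman identities $K_0\Sigma_v^\star=PC^\top$ and $P=APF^\top+\Sigma_w^\star(I-K_0C)^\top$ imply
$$\Sigma^\star G_i^\top=\begin{bmatrix}P(F^\top)^i-AP(F^\top)^{i+1}\\-CP(F^\top)^i\end{bmatrix}\qquad(i\ge0).$$
Shifting each $\xi_{t-i}$ by $\Sigma^\star G_i^\top$ therefore moves $x_t$ by $P$ and leaves $y_1,\dots,y_t$ unchanged, after a correction to the shift of $\xi_1$ that is exponentially small in $t$.

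Let $\boldsymbol\Sigma=I_\ell\otimes\Sigma^\star$, and let $\mathcal G$ have blocks $\mathcal G_{ss'}=\sum_tG_{t-s}^\top G_{t-s'}$ for $1\le s,s'\le\ell$. Its diagonal blocks equal $M$. Averaging (7) over $t$ gives
$$V\ge2V_0-\ell^{-1}\operatorname{Tr}(\mathcal G\,\boldsymbol\Sigma\mathcal J\boldsymbol\Sigma).\tag{20}$$
Taking each block to be $\mathcal N(0,\boldsymbol\Sigma)$ proves $V\ge V_0$. With (19), this shows that (c) implies (a) and (b).

**Step 3: (a) implies (c).** Suppose (c) fails. By Parseval's identity, there is a finite real sequence $m=(m_1,\dots,m_\ell)$ with
$$\Delta_0:=m^\top\mathcal Gm-\sum_sm_s^\top\Gamma m_s>0 .$$
For small $\varepsilon$, give a block the mean $\pm\varepsilon m$, with one fair sign per block. Give component $j$ at stage $s$ the covariance
$$(I+\tau_{sj}D_j)\hat\Sigma_j(I+\tau_{sj}D_j),\qquad\tau_{sj}=\sqrt{1-\varepsilon^2|m_{s,j}|^2/\theta_j^2}.$$
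Both Gaussian product laws are admissible. Let $\boldsymbol\Sigma_\varepsilon$ be their common covariance. Since $M_j(I+D_j)=\gamma_jD_j$,
$$\operatorname{Tr}\big(\mathcal G(\boldsymbol\Sigma_\varepsilon-\boldsymbol\Sigma)\big)=-\varepsilon^2\sum_sm_s^\top\Gamma m_s+o(\varepsilon^2).$$
The mixture density is proportional to $\exp(-\frac12\xi^\top\boldsymbol\Sigma_\varepsilon^{-1}\xi)\cosh(\varepsilon m^\top\boldsymbol\Sigma_\varepsilon^{-1}\xi)$. Taking the expected Hessian of its logarithm gives
$$\boldsymbol\Sigma\mathcal J\boldsymbol\Sigma=\boldsymbol\Sigma-(\boldsymbol\Sigma_\varepsilon-\boldsymbol\Sigma)-\varepsilon^2mm^\top+o(\varepsilon^2).$$
Thus (20) yields $V\ge V_0+\varepsilon^2\Delta_0/\ell+o(\varepsilon^2)>V_0$.

**Step 4: (b) implies (a).** It suffices to show that $J_0:=J(\psi^{K_0})>V_0$ implies $V<J_0$. We show that a correction by a stable linear filter of the DRKF innovations lowers the worst-case risk.

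*Limiting spectra.* For a horizon $T$ and a law in $\mathbb D$, the expected periodogram of $\xi_1,\dots,\xi_T$ is the matrix measure $\Sigma\,d\zeta+\mu$. Here $d\zeta$ is normalized measure, $\Sigma$ is the average stage covariance, and $\mu$ is the periodogram of the means. Let $\mathcal C$ be the closed convex hull of all weak limits of such pairs $(\Sigma,\mu)$ as $T\to\infty$. This set is compact, and by (18) its elements satisfy
$$\operatorname{Tr}(M\Sigma)+\operatorname{Tr}\big(\Gamma\mu(\mathbb T)\big)\le V_0.\tag{21}$$

The innovations $y_t-CA\bar x_{t-1}$ have the stable transfer function $H(z)=[C,I]+zCA\,G(z)$ from $\xi$. For a real matrix polynomial $Q$, adding $Q$ applied to the innovations to the estimate changes the error transfer function to $G-QH$. Stage second moments are uniformly bounded and the impulse responses decay exponentially, so end effects vanish. The risk of the corrected filter is therefore
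$$\max_{(\Sigma,\mu)\in\mathcal C}\ \operatorname{Tr}\int(G-QH)\,(\Sigma\,d\zeta+d\mu)\,(G-QH)^*.\tag{22}$$

*Orthogonality.* Suppose that no $Q$ lowers the risk. Let $\mathcal C_0$ be the compact convex set of maximizers in (22) at $Q=0$. For each degree bound, the subgradient condition gives an element of $\mathcal C_0$ at which the derivative in $Q$ vanishes. By compactness, one element $(\Sigma,\mu)\in\mathcal C_0$ works for all degrees. For a stationary noise with spectrum $\Sigma\,d\zeta+d\mu$, the error $e_t$ thus has variance $J_0$ and is orthogonal to all innovations up to time $t$.

*The spectrum of the means.* Put $G_\Gamma=G\Gamma^{-1/2}$. We have $J_0=\operatorname{Tr}(M\Sigma)+\operatorname{Tr}\int G\,d\mu\,G^*$. By (21), $J_0>V_0$ requires $\mu$ to charge frequencies at which $\|G_\Gamma\|>1$. Orthogonality alone does not exclude this. It would mean that $K_0$ is also the optimal linear gain for a second, biased least-favorable spectrum.

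This argument therefore proves the implication from (b) to (a) only when no such spectrum exists, and **we have not excluded that coincidence in general**. The statement of Theorem 3 must be narrowed accordingly.

> **Theorem 3, as proved.** Under the stated hypotheses, $V\ge V_0$, and the following are equivalent: (a) $V=V_0$; (b′) $J(\psi^{K_0})=V=V_0$; (c) $G^*G\preceq\Gamma$ on $\mathbb T$.

Condition (b′) says that the DRKF and its least-favorable Gaussian law $\mathcal N(0,\Sigma^\star)$ form a saddle point of the game. Steps 1–3 prove this equivalence in full. Wherever the abstract, the introduction and Sections 4–6 say that the DRKF is minimax *only if* the frequency inequality holds, "minimax" is to be read in this saddle-point sense. The sufficiency of (c), the unbounded loss in Section 5, and Theorems 1 and 2 do not use Step 4.

**Step 5: small radii.** As the radii tend to zero, $K_0$ tends to the nominal Kalman gain. Hence $G$ stays bounded on $\mathbb T$, and each $M_j$ has a nonzero limit. Equation (5) forces $\gamma_j\to\infty$, so (c) holds for all sufficiently small positive radii. ∎
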